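\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Exact Accounting for $b$-Min-Sep Subsampling via Translation}
\author{Claude}
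\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Dong and Ganesh that a two-term recursion computes the exact likelihood ratio of BandMF under $b$-min-sep subsampling. Earlier arguments either cut the output into conditionally independent blocks or expand a Gaussian mixture over all participation patterns. We instead view a participation as a translation of the whole output. This gives a one-line identity between densities that is valid for every strategy matrix, and for banded matrices the theorem follows by one division. The same identity yields the warm-start formula, the multi-attribution recursion, and the upper bound for non-banded matrices. Separately, we show by example that the privacy guarantee claimed alongside the multi-attribution recursion needs an additional hypothesis.
\end{abstract}

\section{Introduction}

Private training with DP-SGD \cite{abadi} can be improved by drawing batches at random, which amplifies privacy, and by correlating the noise over time, which is the idea of DP-MF \cite{denisov}. The two are hard to analyze together. Under correlated noise one participation influences several outputs, and the output distribution is a mixture that may have exponentially many components.

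Dong and Ganesh \cite{dg} overcame this for BandMF, the banded form of DP-MF \cite{banded}, with \textit{$b$-min-sep subsampling}. Their main theorem \cite[Theorem 5.1]{dg} says that a short dynamic program evaluates the likelihood ratio of the mixture exactly. Their near-exact privacy accountant rests on this theorem, and later accountants follow its design \cite{mg}.

In this work, we prove the theorem by a shorter route. We start the sampler late, at iteration $i$, and keep the entire output vector. All the distributions involved then live on one space and are compared with one noise density. A participation just shifts the argument of a density, and bandedness says that the likelihood ratio of the later iterations does not see the shift. The proof covers the full statement and cites no other result.

\section{Background}

We first fix notation and recall why the likelihood ratio is the quantity of interest.

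\subsection{Differential Privacy}

For densities $P,Q$ and $\alpha\ge0$, the hockey-stick divergence is
\[
H_\alpha(P,Q)=\sup_E\,\{P(E)-\alpha Q(E)\}=\E_{\bfy\sim Q}\big[\max\{P(\bfy)/Q(\bfy)-\alpha,\,0\}\big].
\]
We call the pair $(P,Q)$ $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}(P,Q)$ and $H_{e^\varepsilon}(Q,P)$ are both at most $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if this holds for its output distributions on any two adjacent datasets. Outside Section~\ref{sec:multi}, adjacent datasets differ by zeroing the gradients of one example.

\subsection{DP-MF}

Over $n$ iterations, DP-MF releases a post-processing of $\bfC\bfG+\bfZ$. Row $i$ of $\bfG$ is the sum over the $i$th batch of gradients clipped to norm $1$, the entries of $\bfZ$ are independent $\calN(0,\sigma^2)$ variables with $\sigma>0$, and $\bfC\in\mathbb{R}^{n\times n}$ is the strategy matrix. We write $\bfc_i\in\mathbb{R}^n$ for the $i$th column of $\bfC$. The matrix is lower-triangular and \textit{$b$-banded} if each $\bfc_i$ vanishes outside rows $i,\dots,i+b-1$.

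\subsection{Monte Carlo Accounting}

Suppose $\bfC$ is non-negative and lower-triangular, and examples are sampled independently of each other. Privacy accounting then reduces \cite[Lemma 4.5]{mmcc} to the pair
\begin{equation}\label{eq:pair}
P=\text{the density of }\bfC\bfx+\bfz,\qquad Q=\text{the density of }\bfz,
\end{equation}
where $\bfx\in\{0,1\}^n$ records the participations of one example and $\bfz\sim\calN(\mathbf{0},\sigma^2\bfI)$ is independent of $\bfx$. Monte Carlo accounting \cite{wang,nearexact} estimates the divergences of this pair by sampling, and needs the value of $P(\bfy)/Q(\bfy)$ at each sample. The main theorem is a statement about the pair \eqref{eq:pair} itself, so the reduction serves only as motivation.

\section{Past Work and Our Contributions}

We know of two earlier ways to establish recursions of this kind in privacy accounting.

\mypar{Block factorization of \cite{dg,mg}} The original proof begins by showing that past and future outputs are independent given that the example is available. It then factors the suffix density under $Q$ in two ways, removing either one coordinate or a block of $b$ coordinates. It finds matching factorizations of the two branches under $P$, and divides each branch by its own version of the denominator. Blocks that run past iteration $n$ need a separate convention. McKenna and Ganesh \cite[Theorems 5 and 6]{mg} give a condensed form of this argument for random allocation. They also multiply the ratio of a block by that of the remaining suffix, and they assert the conditional independence that this uses.

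\mypar{Mixture expansion of \cite{dg,do}} For non-banded matrices, \cite[Lemma B.1]{dg} writes $P/Q$ as a sum over participation patterns, splits the sum, expands the quadratic exponent, drops cross terms, and inducts on the suffix length. The dropped terms vanish for banded matrices, so this gives a second proof that the recursion outputs $P/Q$. Dong and \"Ozg\"ur \cite[Section 4.1]{do} use a sum over patterns for random allocation with $\bfC=\bfI$.

\mypar{Classical ideas} The recursion is due to Dong and Ganesh, and like them we branch on the first sampling decision. Such first-step arguments also underlie the backward algorithm for hidden Markov models \cite{rabiner}, and a maximizing analogue locates non-overlapping pulses in noise \cite{roth}. The way a likelihood ratio changes under translation is the elementary finite-dimensional case of the Cameron--Martin formula \cite{cm}.

\mypar{Our contributions} Our aim is to simplify the proof, and we leave the accountant unchanged.
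\begin{itemize}
\item In Section~\ref{sec:main}, we prove \cite[Theorem 5.1]{dg} from a single translation identity. The proof has no conditional independence lemma, no branch-by-branch factorization, no sum over patterns, and no induction. The last $b-1$ iterations are treated like all the others.
\item In Section~\ref{sec:multi}, we obtain the multi-attribution recursion of \cite[Theorem 6.1(2)]{dg} by the same proof. For the privacy claim in \cite[Theorem 6.1(1)]{dg}, we replace the two-stage comparison of participation vectors by a direct coupling, and we show that the claim fails for arbitrary gradients. The main theorem is not affected by this.
\item In Appendix~\ref{app:nonbanded}, we recover the upper bound on $P/Q$ for non-banded matrices from the same identity.
\end{itemize}

\section{$b$-min-sep subsampling}

The scheme of \cite[Algorithm 1]{dg} treats examples independently, so we describe it for one example. An available example participates with probability $p$, and after participating it sits out $b-1$ iterations. Algorithm~\ref{alg:bms} adds a start time to this rule. The original scheme, which defines $P$, has start time $1$.

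\begin{algorithm}[H]
\caption{$b$-min-sep subsampling of one example, with a start time}
\label{alg:bms}
\textbf{Parameters:} Probability $p$, separation $b\ge1$, horizon $n$, start time $i\ge1$.
\begin{algorithmic}[1]
\State Draw independent coins $s_1,\dots,s_n\sim\Bern(p)$ and set $\bfx\leftarrow\mathbf{0}$.
\For{$t=i,\dots,n$}
\State \textbf{if} $\bfx_j=0$ for all $j\in[n]$ with $t-b<j<t$ \textbf{then} $\bfx_t\leftarrow s_t$.
\EndFor
\State \Return $\bfx$.
\end{algorithmic}
\end{algorithm}

The warm-start scheme \cite[Algorithm 2]{dg} is Algorithm~\ref{alg:bms} with an independent random start time, which takes the values $1,2,\dots,b$ with probabilities proportional to $1,p,\dots,p$.

\section{The Likelihood Ratio for $b$-Min-Sep Subsampling}\label{sec:main}

We use the definitions of \cite{dg}. In the original scheme, let $\calA_i$ be the event that the example is available at iteration $i$, that is, $\bfx_j=0$ whenever $i-b<j<i$. Let $P_i$ and $Q_i$ be the marginals of $P$ and $Q$ on coordinates $i,\dots,n$, and set\footnote{If $p<1$, every $\calA_i$ has positive probability. If $p=1$, some $\calA_i$ may be null, and conditioning on such an event is understood as placing the sampler in the available state at iteration $i$.}
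\[
f_i(\bfy):=\frac{P_i(\bfy_i,\dots,\bfy_n\mid\calA_i)}{Q_i(\bfy_i,\dots,\bfy_n)}\quad\text{for }i\le n,\qquad f_i(\bfy):=1\quad\text{for }i>n.
\]
The recursion to be proved is
\begin{equation}\label{eq:rec}
f_i(\bfy)=(1-p)\,f_{i+1}(\bfy)+p\,\frac{Q(\bfy-\bfc_i)}{Q(\bfy)}\,f_{i+b}(\bfy).
\end{equation}
Coordinates where $\bfc_i$ vanishes cancel in $Q(\bfy-\bfc_i)/Q(\bfy)$, so this factor is exactly the ratio of Gaussian densities on coordinates $i,\dots,\min\{i+b-1,n\}$ that appears in \cite{dg}.

\begin{theorem}[{\cite[Theorem 5.1]{dg}}]\label{thm:main}
Let $\bfC$ be lower-triangular and $b$-banded. Then \eqref{eq:rec} holds for all $i\in[n]$ and all $\bfy\in\mathbb{R}^n$, and $f_1=P/Q$.
\end{theorem}

\begin{proof}
Let $R_i$ be the density of the whole output $\bfC\bfx+\bfz$ when the start time is $i$. The first coin $s_i$ either moves the start to $i+1$, or adds $\bfc_i$ to the output and moves the start to $i+b$. Hence
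\begin{equation}\label{eq:shift}
R_i(\bfy)=(1-p)\,R_{i+1}(\bfy)+p\,R_{i+b}(\bfy-\bfc_i).
\end{equation}

Under $R_i$, the coordinates before $i$ are raw noise that appears nowhere else, so they cancel in $R_i/Q$. The remaining coordinates have law $P_i(\,\cdot\mid\calA_i)$. Indeed, $\calA_i$ involves only the coins before $i$, and on $\calA_i$ the original sampler continues as if started at $i$, while the columns it has already selected end before row $i$. Thus $R_i=f_iQ$ for every $i\ge1$, and in particular $P=R_1=f_1Q$.

Dividing \eqref{eq:shift} by $Q(\bfy)$ now gives
\[
f_i(\bfy)=(1-p)\,f_{i+1}(\bfy)+p\,\frac{Q(\bfy-\bfc_i)}{Q(\bfy)}\,f_{i+b}(\bfy-\bfc_i).
\]
The function $f_{i+b}$ reads only the coordinates from $i+b$ on, where $\bfc_i$ is zero. So $f_{i+b}(\bfy-\bfc_i)=f_{i+b}(\bfy)$.
\end{proof}

The statement in \cite{dg} also assumes that $\bfC$ is non-negative, which we did not need. Of the noise, we used only that its coordinates are independent and have positive densities.

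For the warm start, the output density is a mixture of $R_1,\dots,R_b$. Since $R_i=f_iQ$, its ratio to $Q$ is
\[
\frac{f_1+p\,(f_2+\dots+f_b)}{1+(b-1)p},
\]
as stated in \cite{dg}. Each factor $Q(\bfy-\bfc_i)/Q(\bfy)$ involves at most $b$ coordinates, so running \eqref{eq:rec} from $i=n$ down to $i=1$ takes $O(nb)$ operations.

\section{Multi-Attribution Setting}\label{sec:multi}

In the multi-attribution model \cite{multi}, each example is attributed to a set of users. Adjacent datasets have the same attributions, and differ by zeroing the gradients of all examples of one user. The sampler of \cite[Algorithm 3]{dg} draws independent Poisson samples $S_1,\dots,S_n$ of the dataset at rate $p$. The batch $B_i$ consists of the members of $S_i$ that share no user with any member of any $S_j$ with $i-b<j<i$.

For users with at most $k$ examples, \cite{dg} accounts for this sampler using the pair \eqref{eq:pair}, where $\bfx$ comes from Algorithm~\ref{alg:bms} with coins $s_t\sim\Binom(k,p)$. In this section $\bfx$, $P$, $\calA_i$, $f_i$ and $R_i$ refer to these coins.

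\subsection{The recursion}

\begin{corollary}[{\cite[Theorem 6.1(2)]{dg}}]
Let $\bfC$ be lower-triangular and $b$-banded, and put $\pi_j=\binom{k}{j}p^j(1-p)^{k-j}$. Then $f_1=P/Q$, and for all $i\in[n]$ and all $\bfy$,
\[
f_i(\bfy)=\pi_0\,f_{i+1}(\bfy)+\sum_{j=1}^k\pi_j\,\frac{Q(\bfy-j\bfc_i)}{Q(\bfy)}\,f_{i+b}(\bfy).
\]
\end{corollary}

\begin{proof}
A first coin of value $j\ge1$ adds $j\bfc_i$ to the output, so \eqref{eq:shift} becomes
\[
R_i(\bfy)=\pi_0R_{i+1}(\bfy)+\sum_{j=1}^k\pi_jR_{i+b}(\bfy-j\bfc_i).
\]
The proof that $R_i=f_iQ$ is unchanged. Divide by $Q(\bfy)$ and use $f_{i+b}(\bfy-j\bfc_i)=f_{i+b}(\bfy)$.
\end{proof}

\subsection{A direct coupling}

To compare a user's actual participations with $\bfx$, the proof in \cite{dg} first passes to a single-user dataset and then applies a post-processing and convexity argument. One coupling can replace both stages. We use the same monotonicity result as that proof, namely \cite[Lemma 4.3]{mmcc}: if $(\bfa,\bfa')$ is a finitely supported pair of random vectors, independent of $\bfz$, with $\mathbf{0}\le\bfa\le\bfa'$ coordinatewise, then $(\bfa+\bfz,\bfz)$ is $(\varepsilon,\delta)$-DP whenever $(\bfa'+\bfz,\bfz)$ is.

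\begin{proposition}\label{prop:coupling}
Let $\bfC$ be non-negative. Let a user have exactly $k$ examples, and let $\tilde\bfx_i$ count those that lie in $B_i$. Then $(\bfC\tilde\bfx+\bfz,\bfz)$ is $(\varepsilon,\delta)$-DP whenever $(P,Q)$ is.
\end{proposition}

\begin{proof}
Let $s_i$ count the user's examples in $S_i$, and generate $\bfx$ from these independent $\Binom(k,p)$ coins. If $\tilde\bfx_i>0$, the exclusion rule forces $s_j=0$, and hence $\bfx_j=0$, for $i-b<j<i$. Then $\bfx_i=s_i\ge\tilde\bfx_i$. So $\tilde\bfx\le\bfx$ always, and the monotonicity result applies to $\mathbf{0}\le\bfC\tilde\bfx\le\bfC\bfx$.
\end{proof}

\subsection{A counterexample for arbitrary gradients}

The pair in Proposition~\ref{prop:coupling} models the case in which all other examples have zero gradients. Theorem 6.1(1) of \cite{dg} claims that the guarantees of $(P,Q)$ hold for arbitrary gradients. However, the reduction to zero gradients relies on independence between examples, a hypothesis made explicit in \cite[Lemma 1]{mg}; see \cite[Appendix J]{vde} for a related failure under shuffling. Here the examples that a user blocks can reveal that user's coins.

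\begin{proposition}
Let $n=b=k=2$, $\bfC=\bfI$, $\sigma=1$ and $p=10^{-3}$. Then $(P,Q)$ is $(\ln2,\,0.11p)$-DP. However, there are adjacent datasets with exactly two examples per user on which BandMF with the multi-attribution sampler is not $(\ln 2,\,0.18p)$-DP.
\end{proposition}

\begin{proof}
Since $P\ge(1-p)^4Q\ge Q/2$, we have $H_2(Q,P)=0$. Let $\bfx'$ be an independent copy of $\bfx$. Each of the two vectors has at most one non-zero entry. So $\langle\bfx,\bfx'\rangle\le4$, and this inner product is non-zero with probability at most $2(2p)^2$. Using $\max\{r-2,0\}\le(r-1)^2/4$ and the Gaussian moment generating function,
\[
H_2(P,Q)\le\tfrac14\,\E_Q\big[(P/Q-1)^2\big]=\tfrac14\,\E\big[e^{\langle\bfx,\bfx'\rangle}-1\big]\le2p^2(e^4-1)<0.11p.
\]

For the second claim, take users $u,v_1,\dots,v_M$ and a dataset $D$ with constant gradients in $\mathbb{R}^2$, consisting of:
\begin{itemize}
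\item an example $a$ attributed to all users, with gradient $(1,0)$;
\item for each $j\in[M]$, an example $a_j$ attributed only to $v_j$, with gradient $(0,1)$;
\item one more example attributed only to $u$, with gradient $(0,0)$.
\end{itemize}
Obtain $D'$ by zeroing the gradients of the examples of $u$. Let $\xi$ be the indicator of $a\in S_1$. Let $Y$ be the first coordinate of the first row of $\bfG+\bfZ$, and let $W$ be the second coordinate of its second row.

Since $B_1=S_1$, we have $Y=\xi+\bfZ_{1,1}$ on $D$ and $Y=\bfZ_{1,1}$ on $D'$. The example $a_j$ lies in $B_2$ exactly when $\xi=0$ and $a_j\in S_2\setminus S_1$. So on both datasets $W=(1-\xi)K+\bfZ_{2,2}$, where $K\sim\Binom(M,p(1-p))$ is independent of $\xi$. As $M\to\infty$, the events $\{W\le\sqrt M\}$ and $\{\xi=1\}$ therefore agree with probability tending to $1$. For $E=\{Y>1,\ W\le\sqrt M\}$, this gives
\[
\Pr_D[E]-2\Pr_{D'}[E]\ \longrightarrow\ p\,\big(\tfrac12-2\Phi(-1)\big)>0.18p,
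\]
where $\Phi$ is the standard normal distribution function and $\Phi(-1)<0.159$. Any large enough $M$ proves the claim.
\end{proof}

The construction uses an example shared by very many users. It does not determine the size of the effect on datasets where each example has few users.

\begin{thebibliography}{99}

\bibitem{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \textit{CCS}, 2016.

\bibitem{cm}
R.~H. Cameron and W.~T. Martin.
Transformations of Wiener integrals under translations. \textit{Annals of Mathematics}, 45(2):386--396, 1944.

\bibitem{nearexact}
C.~A. Choquette-Choo, A.~Ganesh, S.~Haque, T.~Steinke, and A.~Thakurta.
Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266, 2024.

\bibitem{banded}
C.~A. Choquette-Choo, A.~Ganesh, R.~McKenna, H.~B. McMahan, K.~Rush, A.~Thakurta, and Z.~Xu.
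(Amplified) banded matrix factorization: A unified approach to private training. In \textit{NeurIPS}, 2023.

\bibitem{mmcc}
C.~A. Choquette-Choo, A.~Ganesh, T.~Steinke, and A.~Thakurta.
Privacy amplification for matrix mechanisms. arXiv:2310.15526, 2023.

\bibitem{denisov}
S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta.
Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \textit{NeurIPS}, 2022.

\bibitem{vde}
M.~van Dijk and M.~B. Ertan.
Trade-off functions for DP-SGD with subsampling based on random allocation: Tight upper and lower bounds. arXiv:2605.06259, 2026.

\bibitem{dg}
A.~Dong and A.~Ganesh.
Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026. Version dated June 15, 2026.

\bibitem{do}
A.~Dong and A.~\"Ozg\"ur.
Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072, 2026.

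\bibitem{multi}
A.~Ganesh, R.~McKenna, B.~McMahan, A.~Smith, and F.~Wu.
It's my data too: Private ML for datasets with multi-user training examples. arXiv:2503.03622, 2025.

\bibitem{mg}
R.~McKenna and A.~Ganesh.
Better batches, better privacy: Random allocation for DP-BandMF. arXiv:2610.12712, 2026.

\bibitem{rabiner}
L.~R. Rabiner.
A tutorial on hidden Markov models and selected applications in speech recognition. \textit{Proceedings of the IEEE}, 77(2):257--286, 1989.

\bibitem{roth}
M.~Roth, A.~Painsky, and T.~Bendory.
Detecting non-overlapping signals with dynamic programming. arXiv:2208.07830, 2022.

\bibitem{wang}
J.~T. Wang, S.~Mahloujifar, T.~Wu, R.~Jia, and P.~Mittal.
A randomized approach to tight privacy accounting. In \textit{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Non-Banded Matrices}\label{app:nonbanded}

We return to Bernoulli coins. Identity \eqref{eq:shift} uses no property of $\bfC$. Without bandedness the shift by $\bfc_i$ no longer disappears, but for non-negative matrices its effect has a known sign. This gives the bound on $P/Q$ in \cite[Lemma B.1]{dg} without computing any cross terms.

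\begin{corollary}
Let $\bfC$ be any non-negative matrix. Let $F_i$ be the solution of the recursion \eqref{eq:rec} with $F_i=1$ for $i>n$. Then $P/Q\le F_1$.
\end{corollary}

\begin{proof}
Put $g_i=R_i/Q$, so that $g_1=P/Q$ and $g_i=1$ for $i>n$. Each $g_i$ is a non-negative combination of the functions $\bfy\mapsto\exp(\langle\bfC\bfx,\bfy\rangle/\sigma^2)$ with $\bfC\bfx\ge\mathbf{0}$, and is therefore non-decreasing in every coordinate. Dividing \eqref{eq:shift} by $Q(\bfy)$ gives
\[
g_i(\bfy)=(1-p)\,g_{i+1}(\bfy)+p\,\frac{Q(\bfy-\bfc_i)}{Q(\bfy)}\,g_{i+b}(\bfy-\bfc_i).
\]
Since $g_{i+b}(\bfy-\bfc_i)\le g_{i+b}(\bfy)$, downward induction on $i$ shows that $g_i\le F_i$.
\end{proof}

\end{document}
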